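# How Many Values Does an Argumentation Iteration Schema Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gabbay–Rodrigues iteration takes arbitrary values in $[0,1]$ on the arguments of a finite network and converges to the Caminada–Pigozzi repair of the labelling they encode. We ask how far this set of values can be reduced. We allow any deterministic synchronous rule that is local and symmetric in the attackers, and require it to produce the repair from every initial assignment. If the values must reach equilibrium, then $n+1$ values are necessary for networks of up to $n\ge5$ arguments, and $n+3$ suffice. If only the labels must settle, but attacks carry no values, then $\Omega(\sqrt{n/\log n})$ values are still necessary. With both restrictions lifted, the dependence on $n$ disappears: we construct one schema, with 39 bits per argument and three values per attack, whose labels settle correctly on every finite network.

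## 1 Orientation and Background

### 1.1 Orientation

A number attached to an argument can serve two purposes:

1. it can express an opinion about the status of the argument; and
2. it can act as working memory for a process that corrects such opinions.

In the iteration schema of Gabbay and Rodrigues [9], one number does both. The schema is

$$V_{t+1}(X)=(1-V_t(X))\min\{\tfrac12,1-m\}+V_t(X)\max\{\tfrac12,1-m\},\tag{GR}$$

where $m$ is the largest value of an attacker of $X$ at time $t$, or $0$ if there is none. Read $1$ as **in**, $0$ as **out** and every other value as **und**. The main theorem of [9] says that, for every initial assignment, the values converge to $0$, $\frac12$ or $1$, and the limit is the complete labelling that Caminada and Pigozzi [5] associate with the initial one.

The input and the output both involve just three labels. It is therefore natural to suspect that a better formula could manage with a few numbers. We show that none can, and we identify the features of the schema that are responsible. The table gives the number of argument values needed to handle all networks of up to $n\ge5$ arguments from arbitrary initial values.

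| | Values must reach equilibrium | Only labels must settle |
|---|---|---|
| No values on attacks | between $n+1$ and $n+3$ | between $\Omega(\sqrt{n/\log n})$ and $n+3$ |
| Three values on each attack | between $n+1$ and $n+3$ | fewer than $2^{39}$, for all $n$ at once |

Thus $\Theta(\log n)$ bits per argument are necessary and sufficient in three of the four cases. Section 2 treats these, and Section 3 gives the construction for the fourth. Section 4 shows that (GR) itself, rounded to a uniform grid and required to reach equilibrium, needs $\Omega(n)$ bits.

### 1.2 Background

An *argumentation network* [8] is a finite directed graph $\langle S,R\rangle$, possibly with self-attacks. We write $Y\to X$ when $Y$ attacks $X$, and call $Y$ the *source* of that attack. A *labelling* assigns **in**, **out** or **und** to every argument.

- The label **in** is *legal* if all attackers are **out**.
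- The label **out** is legal if some attacker is **in**.
- The label **und** is legal if neither condition holds.

A labelling is *admissible* if its **in** and **out** labels are legal, and *complete* if all its labels are. We write $\lambda\sqsubseteq\lambda'$ if $\lambda'$ agrees with $\lambda$ wherever $\lambda$ is not **und**.

We use the following results of [5]. Below any labelling $\lambda$ there is a greatest admissible labelling ${\downarrow}\lambda$. Above ${\downarrow}\lambda$ there is a least complete labelling, which we denote by $CP(\lambda)$. It is obtained from ${\downarrow}\lambda$ by *expansion*: replace an illegal **und** by the legal label, and repeat until none remains. Each such step preserves admissibility.

Expansion cannot accept arguments that rely on one another for their defence.

**Proposition 1.1.** *Let $T\subseteq S$. Suppose that every member of $T$ has an attacker all of whose attackers lie in $T$. If ${\downarrow}\lambda$ labels no member of $T$ **in**, then neither does $CP(\lambda)$.*

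**Proof.** Consider the first member of $T$ to become **in** during expansion. The attacker given by the hypothesis is already **out**. By admissibility it has an attacker that is already **in**. This argument lies in $T$, a contradiction. ∎

## 2 Lower Bounds for Finite Iteration Schemas

We place no continuity, monotonicity or computability requirement on the formula. We also allow values on attacks.

**Definition 2.1.** A *finite schema* consists of a finite set $Q$ of argument values, a finite non-empty set $A$ of attack values, update functions $f$ and $h$, and maps $\iota,\omega$ from $Q$ to the three labels, with $\iota$ onto. A value $v$ is *read as* $\iota(v)$ and *shows* $\omega(v)$.

A *run* starts from any $V_0:S\to Q$ and $W_0:R\to A$. Let $M_t(X)$ be the multiset of pairs $(V_t(Y),W_t(Y,X))$ over the attackers $Y$ of $X$. *Step $t$* computes, simultaneously everywhere,

$$V_{t+1}(X)=f(V_t(X),M_t(X)),$$

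$$W_{t+1}(Y,X)=h(V_t(X),M_t(X),V_t(Y),W_t(Y,X)).$$

The schema is *plain* if $|A|=1$. In that case we regard $M_t(X)$ as a multiset of argument values.

**Definition 2.2.** A schema is *correct* on a network if every run satisfies
$$\omega\circ V_t=CP(\iota\circ V_0)$$
for all large $t$. It is *$n$-correct* if it is correct on every network with at most $n$ arguments. It *reaches equilibrium* on a network if $V_t$ is eventually constant in every run.

An $n$-correct schema may be designed with knowledge of $n$. Apart from having infinitely many values, (GR) is a plain schema. By the theorem of [9] it is correct on all networks, if $\omega$ returns the label of the nearest of $0,\frac12,1$.

Write $\lambda_t=\iota\circ V_t$. The values at time $1$ are themselves a permitted starting point, so correctness implies

$$CP(\lambda_1)=CP(\lambda_0).\tag{1}$$

A schema overwrites its input. It might therefore try to save memory by treating a conclusion it has reached as though it had been given initially. The next lemma limits this.

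**Lemma 2.1.** *Let the schema be $(d+4)$-correct, where $d\ge1$. Let $M$ consist of $d$ pairs whose argument values are all read as **out**. If $v$ is not read as **in**, then neither is $f(v,M)$.*

**Proof.** Let $\mathcal N$ have arguments $I,G,X,Z,Y_1,\dots,Y_d$ and attacks

$$I\leftrightarrow Y_j,\qquad G\to Y_j,\qquad Y_j\to X\quad(1\le j\le d),\qquad X\leftrightarrow Z.$$

Choose initial values with $V_0(I)=v$ and $M_0(I)=M$, with $G$ and $X$ read as **in**, and with $Z$ read as **out**. Let $\mathcal N'$ be the same network, with the same initial values, plus the attack $G\to G$. At time $1$ the two runs agree on every argument except possibly $G$.

In $\mathcal N$, the labelling with $G,X$ **in**, with $Z$ and all $Y_j$ **out**, and with $I$ **und** is admissible and lies below $\lambda_0$. By (1), $CP(\lambda_1)$ labels $X$ **in**. Proposition 1.1, with $T=\{X\}$, shows that ${\downarrow}\lambda_1$ does too. Hence at time $1$, in both networks, $X$ is read as **in**, and $Z$ and all $Y_j$ are read as **out**.

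In $\mathcal N'$, the labelling ${\downarrow}\lambda_0$ accepts neither $I$ nor the self-attacking $G$. So it does not label $Y_1$ **out**, and does not label $X$ **in**. By Proposition 1.1 and (1), $CP(\lambda_1)$ does not label $X$ **in**.

Suppose $f(v,M)$ were read as **in**. Then in $\mathcal N'$ the labelling with $I,X$ **in**, with $Z$ and all $Y_j$ **out**, and with $G$ **und** would be admissible and below $\lambda_1$. This contradicts the previous paragraph. ∎

We first consider schemas that reach equilibrium.

**Theorem 2.1.** *Let $n\ge5$. If a finite schema is correct and reaches equilibrium on all networks with at most $n$ arguments, then $|Q|\ge n+1$, whatever the size of $A$.*

**Proof.** We build a run with constant argument values $z_1,\dots,z_n$ on the path $X_1\to\dots\to X_n$. Having done so up to $X_{j-1}$, append $X_j$ with a value not read as **in**, and iterate until its value has stopped changing for good.

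The path has only one complete labelling. Hence $z_j$ shows **in** for odd $j$ and **out** for even $j$. By Lemma 2.1, for $j\ge2$,

$$\iota(z_{j-1})=\mathbf{out}\quad\Longrightarrow\quad\iota(z_j)\ne\mathbf{in}.\tag{2}$$

Suppose that $z_i=z_j$ with $i<j$, so that $j-i$ is even. Keep only $X_{i+1},\dots,X_j$, and replace $X_i\to X_{i+1}$ by $X_j\to X_{i+1}$ with the same attack value. Every remaining argument sees what it saw on the path, so its value stays constant.

Let $T$ consist of the remaining arguments of odd index. By (2), ${\downarrow}\lambda_0$ accepts none of them. By Proposition 1.1, neither does $CP(\lambda_0)$. Yet they show **in** forever, a contradiction.

So $z_1,\dots,z_n$ are distinct. A single self-attacking argument requires a further value, showing **und**. ∎

This bound is tight to within two values. The matching schema counts the length of a justification, as in the min-max numberings of [4].

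**Theorem 2.2.** *For every $n$ there is a plain schema with $n+3$ values that is correct and reaches equilibrium on all networks with at most $n$ arguments.*

**Proof.** Let $Q=\{1,\dots,n+2,\infty\}$. Read $1$ as **in**, $2$ as **out** and the rest as **und**. Odd values show **in**, even values show **out**, and $\infty$ shows **und**. Order the values by

$$2\prec4\prec6\prec\dots\prec\infty\prec\dots\prec5\prec3\prec1.$$

Let $m$ be the $\prec$-largest value of an attacker of $X$, or $2$ if there is none. If $X$ has value $1$ and $m=2$, it keeps the value $1$. Otherwise it receives $m+1$, where $n+3$ and $\infty+1$ mean $\infty$.

The set of arguments with value $1$ can only shrink. For finite $j\ge2$, the set with value $j$ at time $t+1$ is determined by the sets with values $1,\dots,j-1$ at time $t$. By induction on $j$, the run reaches equilibrium. Let $\kappa$ be the labelling shown there.

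By induction on time, the arguments that ${\downarrow}\lambda_0$ labels **in** keep the value $1$, and those it labels **out** keep $2$. Hence ${\downarrow}\lambda_0\sqsubseteq\kappa$.

Conversely, let $E$ be the set of arguments with final value $1$. They had value $1$ throughout. Their attackers therefore had value $2$ throughout, and each is attacked by a member of $E$. Labelling $E$ **in** and its attackers **out** gives an admissible labelling below $\lambda_0$, so ${\downarrow}\lambda_0$ accepts all of $E$.

In the equilibrium, an argument with even value $j$ has an attacker with value $j-1$. An argument with odd value $j\ge3$ has only attackers with even values less than $j$. Induction on $j$ now gives $\kappa\sqsubseteq CP(\lambda_0)$.

Finally, an argument with finite value $j\ge4$ has an attacker with value $j-1$. If some argument had $m=n+2$, the $n+1$ values $3,\dots,n+2,\infty$ would all occur, which is impossible. So the value $\infty$ occurs only where $m=\infty$, and every label of $\kappa$ is legal. Thus $\kappa$ is complete, and $\kappa=CP(\lambda_0)$. ∎

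If its values are placed in $[0,1]$ in the order $\prec$, this schema has the same form as (GR). It uses only the argument's own value and the maximum value of its attackers.

The proof of Theorem 2.1 fails when values may keep changing, since an argument can then transmit a large number over many steps. For plain schemas we can defeat this by presenting a periodic signal in all its phases at once.

**Theorem 2.3.** *If a plain schema with $q$ values is $n$-correct, then*
$$n<9q^2\lceil\log_2q\rceil .$$
*The schema need not reach equilibrium.*

**Proof.** Since $\iota$ is onto, $q\ge3$. Put $a=\lceil\log_2q\rceil\ge2$ and $m=3qa$, and suppose that $n\ge3mq$.

Given a multiset $P$ of values, iterate $v\mapsto f(v,P)$ from a value not read as **in**. Let $C(P)$ be the set of values on the cycle eventually reached. A *layer for $P$* consists of $|C(P)|\le q$ arguments, one starting at each value of $C(P)$. If the attackers of each member present the multiset $P$ at all times, then the values of the layer form exactly $C(P)$ at all times.

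Construct layers $I_1,O_1,\dots,I_m,O_m$ in this order, as follows.

- Each member of $I_k$ is attacked by all members of $O_1,\dots,O_{k-1}$.
- Each member of $O_k$ is attacked by all members of $I_k$.

At each stage the attackers present a constant multiset, and we take a layer for that multiset. Add also a copy $O'_k$ of each $O_k$, with the same attackers and initial values, which attacks nothing.

There are at most $3mq$ arguments. The network is acyclic, and its only complete labelling accepts every $I_k$. Since the run is periodic from the start, the members of $I_k$ show **in** at all times.

Let $c_k\in\{0,1\}^Q$ be the indicator vector of the set of values of $O_k$. The $2^m$ subset sums of $c_1,\dots,c_m$ lie in $\{0,\dots,m\}^Q$. Now
$$m+1\le3a2^a+1<8^a,$$
so $(m+1)^q<2^m$ and two of these sums coincide. Cancelling common terms gives disjoint non-empty sets $J,K$ with

$$\sum_{j\in J}c_j=\sum_{i\in K}c_i.$$

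Let $k$ be the largest element of $J\cup K$. We may assume $k\in K$, and we have $k\ge2$.

Remove the attacks on $I_k$ from the layers $O_j$ with $j\in J$. Add all attacks on $I_k$ from the layers $O'_i$ with $i\in K$. Each argument sees the same multiset as before, so by induction on time the run is unchanged.

Every member of $I_k$ now has an attacker in $O'_k$, all of whose attackers lie in $I_k$. Let $P$ be the multiset seen by $I_k$. It is non-empty, and $|P|+4\le mq+4\le n$. There are two cases.

**Case 1:** Every value in $P$ is read as **out**. By Lemma 2.1, no value in $C(P)$ is read as **in**.

**Case 2:** Some value in $P$ is not read as **out**. Then every member of $I_k$ has an attacker that $\lambda_0$ does not label **out**.

In both cases ${\downarrow}\lambda_0$ accepts no member of $I_k$. By Proposition 1.1, neither does $CP(\lambda_0)$. But these arguments show **in** forever, contradicting correctness. ∎

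**Corollary 2.1.** *No finite plain schema is correct on all networks. The least number of bits per argument in an $n$-correct plain schema lies between $(\frac12-o(1))\log_2n$ and $\lceil\log_2(n+3)\rceil$.*

## 3 A Finite Schema with Values on the Attacks

Both lower bounds trap a schema in a circular justification. We now detect such justifications with memory that does not grow with the network.

Each argument tries to justify a label by *following* an attacker. It receives a stream of positive integers, called *digits*, and emits a stream whose mean is $2$ or $\frac23$ times as large. No product of these factors equals $1$, so following cannot persist around a cycle. This arithmetic obstruction comes from Kari's aperiodic tiles [11]. We must also stop rounding errors from accumulating along a legitimate chain of any length. For this we combine averaging with a third-order carry, as in sigma-delta quantisation [6].

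The label **in** depends on all attackers, so checking one is not enough. A second signal, the *pulse*, halves in frequency at each link. It lets an argument verify that it follows an attacker with the longest justification.

**Definition 3.1.** An attack is *followed*, *late* or *neutral*. An argument value has the following fields.

| Field | Range | Role |
|---|---|---|
| $c$ | labels | the reading $\iota$ |
| $s$ | labels | the shown label $\omega$ |
| $\ell$ | labels | the label being attempted, with **und** meaning idle |
| $y,u$ | $2400,\dots,9600$ | the digit emitted and the previous digit received |
| $k$ | $1,3$ | a divisor |
| $r^1,r^2,r^3$ | $0,1,2$ | the last three remainders |
| $p,b$ | $0,1$ | the pulse and a toggle |

There are $5832\cdot7201^2<2^{39}$ values. Fix any total order on them. An argument *pulses* when $p=1$. We write $y(v)$ for the field $y$ of the value $v$, and likewise for other fields.

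At every step, $c(X)$ becomes **und** if it is an illegal **in** or **out** in the labelling $c$. In addition, $X$ applies the first of the following rules whose condition holds. All tests and right-hand sides use the old argument values. Anything not mentioned is unchanged.

**Root rule** ($c(X)\ne\mathbf{und}$, or $X$ has no attackers). Set $y:=2400$ and $p:=1$. Set $s:=c(X)$ if this is not **und**, and $s:=\mathbf{in}$ otherwise.

**Idle rule** ($\ell=\mathbf{und}$). Set $s:=\mathbf{und}$.

- If some attacker shows **in**, set $\ell:=\mathbf{out}$. The *candidates* are the attacks from arguments showing **in**.
- If all attackers show **out**, set $\ell:=\mathbf{in}$. The candidates are the late attacks on $X$ if there are any, and all attacks on $X$ otherwise.

In these two cases $X$ *starts an attempt*. Let $v$ be the least value of a source of a candidate. Candidates whose source has value $v$ become followed, and all other attacks on $X$ become neutral. Set $u:=y(v)$. Set $k:=1$ if $y(v)<4200$, and $k:=3$ otherwise.

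**Busy rule** ($\ell\ne\mathbf{und}$). To *give up* means to set $\ell:=s:=\mathbf{und}$ and skip the remaining items.

1. If no attack on $X$ is followed, give up. Otherwise let $v$ be the least value of a source of a followed attack. Followed attacks whose source has another value become neutral. So do late attacks whose source pulses.
2. Define integers $y'$ and $0\le r'<k$ by
$$ky'+r'=y(v)+u+3r^1-3r^2+r^3.$$
3. Give up if any of the following holds:
   - (a) $\ell=\mathbf{out}$ and $v$ does not show **in**, or $\ell=\mathbf{in}$ and some attacker does not show **out**;
   - (b) $y'\notin[2400,9600]$;
   - (c) $p(v)=1$ and some attack on $X$ is still late after item 1.
4. Otherwise $X$ *continues*. Set
$$s:=\ell,\quad y:=y',\quad u:=y(v),\quad(r^1,r^2,r^3):=(r',r^1,r^2),$$
$$p:=b\,p(v),\qquad b:=(b+p(v))\bmod2.$$
If $\ell=\mathbf{in}$ and $p(v)=1$, all neutral attacks on $X$ become late.

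These rules have the form required by Definition 2.1. They use no names or ordering of the attackers, and they ignore multiplicities in $M_t(X)$.

Fix a network and a run. The labelling $c$ decreases, stays above ${\downarrow}\lambda_0$, and changes until it is admissible. So eventually $c={\downarrow}\lambda_0$. There are finitely many configurations, so the run is eventually periodic. For the rest of this section we consider its periodic part, extended to all $t\in\mathbb Z$.

An argument that applies the root rule is a *root*. An argument is *steady* if it is a root or continues at every step. A steady argument always shows the same label, **in** or **out**. Every other argument is periodically idle, and so sometimes shows **und**.

Let $X$ be steady and not a root. Its set of followed attacks never grows, so by periodicity it is constant. It is also non-empty. Choose the source $Y$ of one such attack as the *parent* of $X$. The value $v$ used by $X$ is always that of $Y$. By test (a), $Y$ never shows **und**, so it is steady.

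**Lemma 3.1.** *Taking parents from a steady argument $X$ leads to a root, after some number $d(X)$ of links. The times at which $X$ pulses form one residue class modulo $2^{d(X)}$.*

**Proof.** Let $z$ be the delay operator on sequences, $(zx)_t=x_{t-1}$. Suppose $X$ has parent $Y$. Its divisor $k_X$ is constant. Writing $r_X$ for the sequence of its fields $r^1$, item 2 gives

$$k_X\,y_X=z(1+z)\,y_Y-(1-z)^3r_X.\tag{3}$$

Let $\mu_X\in[2400,9600]$ be the mean of $y_X$ over a period. The last term of (3) has mean zero, so

$$k_X\mu_X=2\mu_Y.\tag{4}$$

Multiplying (4) around a cycle of $L\ge1$ parent links would give $\prod k_X=2^L$. The left side is odd, so there is no such cycle.

A root pulses at every step. Every other steady argument repeats every second pulse of its parent, one step later. The second claim follows by induction. ∎

We call $d(X)$ the *depth* of $X$. The bound in the next lemma does not depend on it.

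**Lemma 3.2.** *Any two digits emitted by a steady argument differ by at most $576$.*

**Proof.** Put $H=(1+z)/2$ and $e_X=y_X/\mu_X-1$. For a root, $e_X=0$. Otherwise (3) and (4) give

$$e_X=zH\,e_Y-(1-z)^3\frac{r_X}{k_X\mu_X},\qquad 0\le\frac{r_X}{k_X\mu_X}\le\frac1{2400}.$$

Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients of a polynomial in $z$. Unfolding the recurrence to the root yields

$$\|e_X\|_\infty\le\frac1{2400}\sum_{j\ge0}\|(1-z)^3H^j\|_1.$$

The coefficients of $H^i$ rise and then fall. With the standard estimate for the central binomial coefficient, this gives

$$\|(1-z)H^i\|_1=2\cdot2^{-i}\binom{i}{\lfloor i/2\rfloor}\le\frac2{\sqrt{i+1}}.$$

The norm is submultiplicative and $\|H\|_1=1$. So for $j\in\{3i,3i+1,3i+2\}$ we have $\|(1-z)^3H^j\|_1\le8(i+1)^{-3/2}$. Hence

$$\sum_{j\ge0}\|(1-z)^3H^j\|_1\le24\sum_{i\ge1}i^{-3/2}<72.$$

Every digit of $X$ is therefore within $9600\cdot72/2400=288$ of $\mu_X$. ∎

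**Lemma 3.3.** *Every steady argument shows its label in $CP(\lambda_0)$.*

**Proof.** We use induction on depth. A root either shows its label in ${\downarrow}\lambda_0$, or is unattacked and shows **in**. Both agree with $CP(\lambda_0)$. Now let $X$ have parent $Y$.

**Case 1:** $X$ shows **out**. Then $Y$ shows **in**, and the induction hypothesis applies to $Y$.

**Case 2:** $X$ shows **in**. By test (a), every attacker $Z$ always shows **out**, so it is steady. It suffices to prove $d(Z)\le d(Y)$.

If $Z\to X$ is followed, then $Z$ always has the same value as $Y$. The two pulse together, so their depths agree. Otherwise the attack becomes late at each pulse of $Y$. Since test (c) never applies, $Z$ pulses after each pulse of $Y$ and no later than the next. Lemma 3.1 gives $d(Z)\le d(Y)$. ∎

It remains to exclude arguments that keep starting and giving up.

**Lemma 3.4.** *No attempt is started in the periodic part of the run.*

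**Proof.** An argument that starts an attempt is periodically idle, so the attempt ends. Consider an attempt by $X$ that starts at step $a$ and gives up at step $e>a$. Call $e-a$ its *length*. During this attempt, $X$ shows a decided label only at times $a+2,\dots,e$, which is $e-a-1$ consecutive times.

The set of followed attacks shrinks during an attempt but stays non-empty. Choose $Y$ whose attack is still followed after item 1 of step $e$. Then $v=V_t(Y)$ at all steps $t=a,\dots,e$.

*If $Y$ is steady, test (b) does not end the attempt.* By Lemma 3.2, every digit received is within $576$ of the one that determined $k$. Also $|r'-3r^1+3r^2-r^3|\le8$. If $k=1$, then
$$4792\le y'\le2(4200+576)+8=9560.$$
If $k=3$, then
$$7240=2(4200-576)-8\le3y'\le19208.$$
In both cases $y'$ is in range.

Now suppose attempts exist. By periodicity we can take one of maximum length over the whole network. The idle rule and test (a) ensure that $Y$ shows a decided label at the $e-a$ consecutive times $a,\dots,e-1$. By maximality, an argument that is not steady does so for at most $e-a-1$ consecutive times. So $Y$ is steady. If $\ell=\mathbf{in}$, the same reasoning applies to every attacker of $X$.

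Thus neither (a) nor (b) ends this attempt, and (c) must do so. An attempt at **out** has no late attacks, so $\ell=\mathbf{in}$. All attackers of $X$ are therefore steady and show **out**. It follows that every attempt by $X$ is an attempt at **in**, ends by test (c), and is followed immediately by another.

Consider any of these attempts, with $Y$ and $e$ as above. Attacks become late only at pulses of $Y$ during the attempt, and the last pulse before $e$ was at time $e-2^{d(Y)}$. If $Z\to X$ is still late after item 1 of step $e$, then $Z$ has not pulsed for $2^{d(Y)}$ consecutive times. By Lemma 3.1, $d(Z)>d(Y)$.

The next attempt chooses among exactly these late attacks. So successive attempts follow arguments of strictly increasing depth, which is impossible in a finite network. ∎

We can now prove the main result of this section.

**Theorem 3.1.** *The schema of Definition 3.1, with fewer than $2^{39}$ argument values and three attack values, is correct on every finite network, from every initial assignment to arguments and attacks.*

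**Proof.** By Lemma 3.4, an argument that is not steady is always idle and shows **und**. So the shown labelling $\kappa$ is constant in the periodic part.

An idle argument starts no attempt, so its label **und** is legal. The labels of roots are legal because ${\downarrow}\lambda_0$ is admissible and unattacked arguments show **in**. The labels of the other steady arguments are legal by test (a).

Hence $\kappa$ is complete and lies above ${\downarrow}\lambda_0$, so $CP(\lambda_0)\sqsubseteq\kappa$. Lemma 3.3 gives $\kappa\sqsubseteq CP(\lambda_0)$. ∎

## 4 Discussion and Worked Examples

**Example 4.1.** Take the attacks $G\to G$, $G\to O$ and $O\leftrightarrow I$. Start (GR) at $V_0(G)=1$, $V_0(O)=0$ and $V_0(I)=1-2^{-53}$. The repair of this labelling is all **und**.

Exact arithmetic gives $V_1(O)=0$ and $V_1(I)=1-2^{-54}$. Double precision, with ties rounded to even, replaces the latter by $1$. From then on $I$ has value $1$ and $O$ has value $0$ forever. This is the kind of update that Lemma 2.1 forbids.

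More careful rounding can repair this example. By Corollary 2.1, no deterministic rounding to a fixed finite set repairs all examples. On a uniform grid the cost can be quantified.

**Proposition 4.1.** *Let a plain schema have as its values the multiples of $2^{-p}$ in $[0,1]$, and let its update differ from (GR) by at most $2^{-p}$. If it is correct and reaches equilibrium on all networks with at most $n\ge5$ arguments, then $p=\Omega(n)$, whatever the maps $\iota$ and $\omega$.*

**Proof.** Put $\varepsilon=2^{-p}$. Take the distinct values $z_1,\dots,z_n$ from the proof of Theorem 2.1, and put $s_j=|2z_j-1|$.

In the coordinates $x=2V(X)-1$ and $a=1-2m$, formula (GR) becomes $x\mapsto(a+|a|x)/2$. At equilibrium, therefore, $s_{j+1}\le s_j(1+s_{j+1})/2+2\varepsilon$. This gives

$$s_{j+1}\le\frac{s_j+4\varepsilon}{2-s_j}\le s_j-\tfrac12s_j(1-s_j)+4\varepsilon.$$

Call $j$ *ordinary* if $s_j(1-s_j)\ge16\varepsilon$. For ordinary $j<n$ we get $s_{j+1}\le s_j-\frac14s_j(1-s_j)$, and hence

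$$\frac{s_{j+1}}{1-s_{j+1}}\le\frac{3+s_j}{4+s_j}\cdot\frac{s_j}{1-s_j}\le\frac45\cdot\frac{s_j}{1-s_j}.$$

At ordinary indices the ratio $s_j/(1-s_j)$ lies between $16\varepsilon$ and $1/(16\varepsilon)$. So a block of consecutive ordinary indices has length $O(p)$.

Every other index has $\min\{s_j,1-s_j\}<32\varepsilon$. Only a bounded number of grid values satisfy this, and each occurs at most once. Thus $n=O(p)$. ∎

In this setting (GR) needs exponentially many values, while the schema of Theorem 2.2 needs $n+3$.

**Example 4.2.** Run the schema of Section 3 on a path, with $c=s=\ell=\mathbf{und}$ everywhere initially. The first mean digits are

$$2400,\quad4800,\quad3200,\quad6400,\quad\tfrac{12800}3.$$

The fifth is not an integer, so that argument's digit keeps changing while its label stays **in**.

Now start the cycle $X\leftrightarrow Y$ with $c=\mathbf{und}$, but with each argument following the other and showing opposite labels. If this persisted, (4) would give $k_Xk_Y=4$. That product is $1$, $3$ or $9$, and both arguments end up showing **und**.

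## 5 Comparisons with Other Work

Gabbay and Rodrigues [9] prove their convergence theorem in exact arithmetic, and discuss machine precision as a criterion for stopping. A discrete version of their schema is used in Rodrigues's EqArgSolver [12]. This does not conflict with our bounds. A solver can choose its starting values and run separate phases, whereas we retain the requirement of [9] that one rule work from every assignment.

That requirement is a form of self-stabilisation. Dolev, Gouda and Schneider [7] proved logarithmic memory bounds for self-stabilising protocols whose communication registers eventually stop changing. The cutting and joining in Theorem 2.1 belongs to that tradition. The extra difficulty here is that the input is overwritten, which Lemma 2.1 addresses. Theorem 2.3 also covers values that never stop changing.

Itkis and Levin [10] obtain self-stabilisation with finite automata and pointers on undirected networks, using Thue sequences to break symmetry. The use of aperiodic structure to save memory is thus established, but their protocols communicate in both directions. An argument here can send nothing back along an attack. Afek and Bremler [1] study self-stabilisation in unidirectional networks, with node identifiers.

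Within our construction, the factors $2$ and $\frac23$ are Kari's [11], and shaping a rounding error by a power of $1-z$ is standard [6]. Lemma 3.2 combines them into a deterministic rule that works along chains of any length. The pulses then extend the check from a single chain to all the attackers of an accepted argument.

Related fixed points have been studied for recurrent graph neural networks. Bollen et al. [2] compute the graded $\mu$-calculus using unbounded counters. Bonet [3] shows that a restricted class of networks with set aggregation cannot compute well-foundedness. Those models start from prescribed initial features. Our lower bounds concern arbitrary initial values and permit any function of the multiset of attackers.

## 6 Conclusions and Future Research

The infinite set of values in the Gabbay–Rodrigues theorem cannot be replaced by a finite one, however the local formula is changed. Either of two requirements forces $\Theta(\log n)$ bits per argument: that the values reach equilibrium, or that only arguments carry values. Without both, a fixed finite schema handles every finite network.

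The lower bounds use arbitrary initial values and the specific target $CP$. They make no claim about schemas with a prescribed initialisation, or about schemas allowed to return any complete labelling. Theorem 3.1 concerns memory alone. Its runs can have exponential period, and we have not proved a polynomial bound on the time its labels take to settle.

Three questions remain from this work. Do two attack values suffice? Can the labels of a fixed finite schema settle in polynomial time on all networks? Where between $\sqrt{n/\log n}$ and $n$ does the least number of values of an $n$-correct plain schema lie?

## References

[1] Y. Afek and A. Bremler. Self-stabilizing unidirectional network algorithms by power supply. *Chicago Journal of Theoretical Computer Science*, 1998.

[2] J. Bollen, J. Van den Bussche, S. Vansummeren and J. Virtema. Halting recurrent GNNs and the graded $\mu$-calculus. arXiv:2505.11050, 2025.

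[3] B. Bonet. Recurrent graph neural networks with set-based aggregation. arXiv:2609.15932, 2026.

[4] M. Caminada. Strong admissibility revisited. In *Proceedings of COMMA*, 2014.

[5] M. Caminada and G. Pigozzi. On judgment aggregation in abstract argumentation. *Autonomous Agents and Multi-Agent Systems*, 22(1):64–102, 2011.

[6] I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics*, 158:679–710, 2003.

[7] S. Dolev, M. G. Gouda and M. Schneider. Memory requirements for silent stabilization. *Acta Informatica*, 36:447–462, 1999.

[8] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence*, 77:321–357, 1995.

[9] D. Gabbay and O. Rodrigues. Equilibrium states in numerical argumentation networks. arXiv:1408.6706, 2014.

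[10] G. Itkis and L. A. Levin. Flat holonomies on automata networks. arXiv:cs/0512077; preliminary version in *STACS*, 2006.

[11] J. Kari. A small aperiodic set of Wang tiles. *Discrete Mathematics*, 160:259–264, 1996.

[12] O. Rodrigues. Introducing EqArgSolver: an argumentation solver using equational semantics. *CEUR Workshop Proceedings*, vol. 1672, 2016.
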